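# Uniform Observability for the Five-Point Approximation of a Planar Schrödinger Equation with an Interior Degeneracy Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the five-point semi-discretization, with mesh size $h$, of $\mathrm i\partial_t\varphi-\operatorname{div}(|x|^\alpha\nabla\varphi)=0$, $0<\alpha<2$, in a bounded planar domain containing the origin. The discrete normal derivative is observed on the whole boundary. We prove that in any positive time the scheme is observable uniformly in $h$, without filtering, in the discrete Sobolev norm of any order $s<1/2$. For $\alpha=0$ this fails on a square for every $s>0$. In the energy norm, uniform observability holds for eigenvalues up to any fixed multiple of $h^{-2}|\log h|^{-2\alpha/(2-\alpha)}$. For the associated wave scheme, this is exactly the largest filtering scale that gives uniform observability in some fixed time. In particular, the classical filter $\gamma h^{-2}$ fails for waves for every $\gamma>0$. The logarithm comes from numerical rays trapped around the degeneracy point. These rays are geodesics of a nonpositively curved metric on the punctured frequency torus, and they form a hyperbolic set.

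## 1 Introduction

An observability inequality allows one to control a system, or to reconstruct its state, from the boundary. To do either on a computer, one needs the inequality for the numerical scheme, with a constant independent of the mesh. This does not follow from the continuous inequality, because schemes carry spurious high-frequency waves [4].

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $0\in\Omega$, and let $0<\alpha<2$. We consider
$$
\mathrm i\partial_t\varphi-\operatorname{div}(|x|^\alpha\nabla\varphi)=0\ \text{ in }\Omega\times(0,T),\qquad \varphi=0\ \text{ on }\partial\Omega\times(0,T).\tag{1.1}
$$
Yang, Shokor, Gu and Zhong [1] proved a boundary observability inequality for (1.1) on $C^3$ domains in dimension $N$, for large $T$ and $3\alpha+N>4$. They proposed studying, by discretization, how the singularity affects the conditioning of boundary reconstruction. We address this question for the standard planar scheme.

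Put $\Omega_h=\Omega\cap h\mathbb Z^2$, extend grid functions by zero, and write $x\sim x'$ for neighbouring nodes. Define
$$
\mathcal A_hu(x)=\frac1{h^2}\sum_{x'\sim x}\Big|\frac{x+x'}2\Big|^\alpha\big(u(x)-u(x')\big),\qquad x\in\Omega_h,
$$
$$
\|u\|_h^2=h^2\sum_{x\in\Omega_h}|u(x)|^2,\qquad
|\partial_\nu^hu|^2=h\sum_{x\in\Omega_h,\ x'\notin\Omega_h,\ x'\sim x}\Big|\frac{u(x)}h\Big|^2 .
$$
The semi-discrete solution is $\varphi(t)=e^{\mathrm it\mathcal A_h}\varphi^0$. *Filtering* means restricting the data to the span $\mathcal C_h(\Lambda)$ of the eigenvectors with eigenvalue at most $\Lambda$.

For waves with constant coefficients, uniform observability fails without filtering and is restored by the filter $\Lambda=\gamma h^{-2}$. This was shown by Infante and Zuazua [2] on an interval and by Zuazua [3] on a square. See [5] for recent results on high-order schemes and [6] for the resolvent approach. In one dimension, Ervedoza, Marica and Zuazua [7] found non-uniform meshes that need no filter. In two dimensions, Biccari, Marica and Zuazua [8] showed that heterogeneous grids can trap numerical rays in closed loops.

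The degeneracy creates a difficulty that the classical filter does not remove. A wave with eigenvalue $\lambda$ has local wavelength of order $|x|^{\alpha/2}\lambda^{-1/2}$, which reaches the mesh size at $|x|\asymp(h^2\lambda)^{1/\alpha}$. Rays are trapped at this distance from the origin as soon as $\lambda\gg h^{\alpha-2}$, far below $h^{-2}$.

Set
$$
\beta=1-\frac\alpha2,\qquad D_h(\Lambda)=1+(h^2\Lambda)^{\beta/\alpha}|\log h| .
$$
We prove the following for every $\alpha\in(0,2)$ and all small $h$, with observation on the whole boundary.

* For every $T>0$, the unfiltered Schrödinger scheme is uniformly observable in the norm $\|\mathcal A_h^{s/2}\cdot\|_h$ if $0\le s<1/2$. The degeneracy therefore improves the scheme: for $\alpha=0$ on a square, no $s>0$ is possible.
* For every $T>0$, it is observable in the energy norm ($s=1$) on $\mathcal C_h(\Lambda)$ with constant $CD_h(\Lambda)$, if $\Lambda\le\gamma_0h^{-2}$ with $\gamma_0$ small.
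* The wave scheme is uniformly observable on $\mathcal C_h(\Lambda_h)$ in some fixed time if and only if $\Lambda_h=O\big(h^{-2}|\log h|^{-2\alpha/(2-\alpha)}\big)$.

Optimality is proved for the wave threshold only.

The main new observation is geometric. If position and frequency are exchanged, as in Moser's treatment of the Kepler problem [12], the numerical rays become geodesics on a punctured torus. For the five-point stencil this surface has nonpositive curvature. We embed its core in an Anosov surface by a theorem of Chen, Erchenko and Gogolev [11]. We can then apply a theorem of Dyatlov, Jin and Nonnenmacher [9], which rests on the fractal uncertainty principle [10]. Using such an estimate as a black box follows Burq and Zworski [13]. We must also exclude bound states at the grid scale, and for this we adapt the exponential weight method of [14, 15].

Section 2 introduces the lattice setting and excludes bound states. Section 3 proves a resolvent estimate for $\mathcal A_h$. Section 4 deduces observability, and Section 5 lists what remains open. The main results are Theorems 3.6, 4.2 and 4.4.

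## 2 Solution spaces

Constants may depend on $\alpha$ and $\Omega$, but never on $h$. We fix $\delta=\frac12\min(\alpha,\beta)$ and $d_0>0$ with $B_{2d_0}(0)\subset\Omega$.

### 2.1 Lattice spaces

Put $R=1/h$ and $\mathcal O=\mathbb Z^2\cap R\Omega$. We regard grid functions as functions on $\mathbb Z^2$ supported in $\mathcal O$. The norm and inner product of $\ell^2(\mathbb Z^2)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and a subscript restricts the sum. We write $r=|x|$, $\hat x=x/r$ and $\langle x\rangle=(1+r^2)^{1/2}$.

Let $w$ be a smooth positive function equal to $r^\alpha$ for $r\ge1/2$. With $\nabla_ju(n)=u(n+e_j)-u(n)$, set
$$
Lu(n)=\sum_{|m|=1}w(n+\tfrac m2)\big(u(n)-u(n+m)\big),\qquad
\mathcal E(u)=\sum_{n,j}w(n+\tfrac{e_j}2)|\nabla_ju(n)|^2 .
$$
Then $\mathcal A_h=R^{2\beta}\mathbf 1_{\mathcal O}L\mathbf 1_{\mathcal O}$. We also put $|\nabla u|(n)=\sum_{|m|=1}|u(n+m)-u(n)|$.

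**Lemma 2.1.** *Every finitely supported $u$ satisfies*
$$
\|\langle n\rangle^{-\beta}u\|^2\le C\mathcal E(u).\tag{2.1}
$$
*Moreover, $\mathcal A_h\ge\lambda_*$ for a constant $\lambda_*>0$, and the number of eigenvalues of $\mathcal A_h$ below any fixed level is bounded uniformly in $h$.*

*Proof.* Apply the Hardy inequality $\alpha^2\int r^{\alpha-2}|v|^2\le4\int r^\alpha|\nabla v|^2$ [1, Lemma 2.1] to the piecewise bilinear interpolant of $u$, and compare norms on each cell. This gives (2.1), and hence the lower bound.

On the grid $h\mathbb Z^2$, the interpolant has $L^2$ norm comparable to $\|u\|_h$ and weighted energy at most $C\|\mathcal A_h^{1/2}u\|_h^2$. The last claim follows from the compactness of the embedding $H_0^1(B;|x|^\alpha)\hookrightarrow L^2(B)$ on a ball $B$ [1, Lemma 2.3]. ∎

**Notation 2.2.** Let $\lambda\ge0$ and let $u$ be supported in $\mathcal O$. Put
$$
\mu=h^{2\beta}\lambda,\qquad \ell=\mu^{1/\alpha}=R(h^2\lambda)^{1/\alpha},\qquad (L-\mu)u=f+g,
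$$
where $f$ is supported in $\mathcal O$ and $g$ outside $\mathcal O$. Let $\mathsf B$ be the sum of $|u(n)|^2$ over the edges joining a node $n\in\mathcal O$ to the complement. Then $\|g\|\le CR^\alpha\mathsf B^{1/2}$. Set
$$
U=\sqrt\mu\,\|u\|,\qquad F=R^\beta\|f\|,\qquad Y=(R^{1+\alpha}\mathsf B)^{1/2}.
$$
With these definitions,
$$
\lambda\|u\|_h^2=h^\alpha U^2,\qquad\|(\mathcal A_h-\lambda)u\|_h^2=h^\alpha F^2,\qquad|\partial_\nu^hu|^2=h^\alpha Y^2.\tag{2.2}
$$

**Lemma 2.3.** *We have $\mathcal E(u)^{1/2}\le C(U+F)$ and $U\le C(\mathcal E(u)^{1/2}+F)$. If*
$$
|v|\le(R/\langle n\rangle)^\beta\big(\langle n\rangle|\nabla u|+|u|\big),\tag{2.3}
$$
*then $|(f+g,v)|\le C\big(F\mathcal E(u)^{1/2}+Y^2\big)$.*

*Proof.* By (2.1), $|\mathcal E(u)-U^2|=|(f,u)|\le CF\mathcal E(u)^{1/2}$, which gives the first two bounds. Again by (2.1), $\|v\|\le CR^\beta\mathcal E(u)^{1/2}$. On $\operatorname{supp}g$ we have $u=0$ and $|n|\asymp R$, so $\|v\|_{\operatorname{supp}g}\le CR\,\mathsf B^{1/2}$. ∎

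### 2.2 Symbols

A *weight* is a smooth function $\mathsf m(x)>0$ with $|\partial^k\mathsf m|\le C_k\mathsf m\langle x\rangle^{-|k|}$. The class $S(\mathsf m)$ consists of the smooth functions on $\mathbb R^2\times\mathbb T^2$ with $|\partial_x^k\partial_\xi^la|\le C_{kl}\mathsf m\langle x\rangle^{-|k|}$. We write $S^s=S(\langle x\rangle^s)$. For $a=\sum_ma_m(x)e^{\mathrm im\cdot\xi}$, let
$$
\operatorname{Op}(a)u(n)=\sum_ma_m(n+\tfrac m2)\,u(n+m).
$$
Under Fourier series this is the Weyl quantization on $\mathbb T^2$, with $x$ as the frequency variable. Real symbols give symmetric operators, and $|(\operatorname{Op}(a)u,u)|\le C\sum\mathsf m|u|^2$ for $a\in S(\mathsf m)$.

Put $\{a,b\}=\partial_\xi a\cdot\partial_xb-\partial_xa\cdot\partial_\xi b$. For $a\in S(\mathsf m)$ and $b\in S(\mathsf m')$, the Weyl calculus [18, §18.5] gives
$$
\begin{aligned}
\mathrm i[\operatorname{Op}(a),\operatorname{Op}(b)]-\operatorname{Op}(\{a,b\})&\in\operatorname{Op}S(\mathsf m\mathsf m'\langle x\rangle^{-3}),\\
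\operatorname{Op}(a)\operatorname{Op}(b)+\operatorname{Op}(b)\operatorname{Op}(a)-2\operatorname{Op}(ab)&\in\operatorname{Op}S(\mathsf m\mathsf m'\langle x\rangle^{-2}).
\end{aligned}\tag{2.4}
$$
We also use the Fefferman–Phong inequality:
$$
0\le a\in S(\mathsf m)\quad\Longrightarrow\quad(\operatorname{Op}(a)u,u)\ge-C\sum\mathsf m\langle n\rangle^{-2}|u|^2.\tag{2.5}
$$
For $\mathsf m=\langle x\rangle^2$ this is [18, Theorem 18.6.8], transferred to the torus by a quadratic partition of unity. The general case follows by multiplying on both sides by $\mathsf m^{1/2}\langle x\rangle^{-1}$. All constants depend on finitely many seminorms.

Define
$$
E_j=2-2\cos\xi_j,\qquad E=E_1+E_2,\qquad p=wE,\qquad G_0=\sum_jx_j\sin\xi_j .
$$
Then $L-\operatorname{Op}(p)$ is multiplication by a real function in $S^{\alpha-2}$. Since $\sin^2\xi_j=E_j-E_j^2/4$, for $r\ge1/2$ we have
$$
\{p,G_0\}=p\Big(2\beta-\frac E2\Big)+wE_1E_2+\frac\alpha2\,wE\sum_j\hat x_j^2E_j\ \ge\ p\Big(2\beta-\frac E2\Big).\tag{2.6}
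$$

### 2.3 Spectrum

Embedded eigenvalues of the lattice Laplacian with a decaying potential are studied in [16, 17]. After division by $w$, our equation lies at the edge of the spectrum and has the slowly decaying potential $-\mu|n|^{-\alpha}$. We treat it directly.

**Theorem 2.4.** *If $\mu>0$, $u\in\ell^2(\mathbb Z^2)$, $\mathcal E(u)<\infty$ and $Lu=\mu u$, then $u=0$.*

*Proof.* We show that $u$ decays exponentially, then that it decays faster than every exponential, and finally that it vanishes. Radial functions are smoothed in the unit disc.

*Step 1. There is $\epsilon>0$ with $e^{\epsilon|n|}u\in\ell^2$.*

For $0<\epsilon\le1$ and $1\le\rho\le\rho'$, put
$$
\vartheta(r)=\epsilon\,(1+r/\rho)^{\delta-1}(1+r/\rho')^{-1},\qquad\Phi(x)=\int_0^r\vartheta,\qquad\eta=\nabla\Phi .
$$
The function $\Phi$ is bounded, and $\vartheta$ is a weight uniformly in the parameters. Let $Q=e^\Phi Le^{-\Phi}-\mu$. Up to a real function in $S^{\alpha-2}$ and a remainder in $S(\vartheta\langle x\rangle^{\alpha-2})$, its symbol is $wE(\xi+\mathrm i\eta)-\mu=a_1+\mathrm ia_2$, where
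$$
a_1=w\Big(4-2\sum_j\cos\xi_j\cosh\eta_j\Big)-\mu,\qquad a_2=2w\sum_j\sin\xi_j\sinh\eta_j .
$$
Let $G=(r/\vartheta)\sum_j\sinh\eta_j\sin\xi_j\in S^1$, cut off near $x=0$. Then $0\le Ga_2\in S(\vartheta\langle x\rangle^{\alpha+1})$. For real $b\in S^0$ and finitely supported $v$, (2.4) gives
$$
\operatorname{Re}\big(Qv,\operatorname{Op}(b+2\mathrm iG)v\big)=\big(\operatorname{Op}(\{a_1,G\}+ba_1+2Ga_2)v,v\big)+O\Big(\sum w\Big(\frac{\vartheta}{\langle n\rangle}+\frac1{\langle n\rangle^2}\Big)|v|^2\Big).\tag{2.7}
$$
By (2.5), the term $Ga_2$ is bounded below by an error of the same form.

We now compute the bracket for $r\ge1$. Write $a_1+\mu=w(E-\vartheta^2+\varpi)$. Then
$$
|\varpi|+r|\partial_x\varpi|\le C\vartheta^2(E+\vartheta^2),\qquad|\partial_\xi\varpi|\le C\vartheta^2E^{1/2},
$$
$$
\partial_{x_j}G=\sin\xi_j+O(\vartheta^2E^{1/2}),\qquad\partial_\xi G=x+O\big(r(E+\vartheta^2)\big).
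$$
It follows that
$$
\{a_1,G\}=2\beta(a_1+\mu)+2w\vartheta\,(r\vartheta)'+O\big(w(E+\vartheta^2)^2\big).
$$
We have $E\le(|a_1|+\mu)/w+C\vartheta^2$. Hence the choice $b=-2\beta+C_1a_1/w$, with $C_1$ large, gives
$$
\{a_1,G\}+ba_1\ge2\beta\mu+2w\vartheta\,(r\vartheta)'-C(\mu/w+\epsilon^2)(\mu+w\vartheta^2).
$$

Note that $(r\vartheta)'/\vartheta\ge\delta-r/(\rho'+r)$. For $r\le\delta\rho'/2$ this is at least $\delta/2$. For $r\ge\delta\rho'/2$ it is at least $-1$, while $w\vartheta^2\le\rho^2r^{2\delta-2\beta}\le\beta\mu/3$ if $\rho'$ is large in terms of $\rho$. In both cases
$$
2\beta\mu+2w\vartheta\,(r\vartheta)'\ge\delta(\mu+w\vartheta^2).
$$
Fix $\epsilon$ small. Then $\{a_1,G\}+ba_1\ge\frac\delta2(\mu+w\vartheta^2)$ outside a fixed disc. Apply (2.5) in $S^\alpha$. Since $w/r^2\to0$, the errors in (2.7) can be absorbed outside a larger fixed disc. We obtain
$$
\|v\|^2\le C\big|\big(Qv,\operatorname{Op}(b+2\mathrm iG)v\big)\big|+C\|v\|^2_{|n|\le r_1},
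$$
with $C$ and $r_1$ independent of $\rho,\rho'$.

Take $v=\chi(n/k)e^\Phi u$, where $\chi\in C_0^\infty$ equals $1$ near $0$. Then $Qv$ is supported where $|n|\asymp k$, and
$$
\|Qv\|\le C_\Phi\big(k^{\alpha-1}\|\nabla u\|_{|n|\asymp k}+k^{\alpha-2}\|u\|\big)=o(k^{-\beta}).
$$
On that set, $\operatorname{Op}(b+2\mathrm iG)v$ has norm at most $C_\Phi(k\|\nabla u\|_{|n|\asymp k}+\|u\|)=O(k^\beta)$. Letting $k\to\infty$ gives $\|e^\Phi u\|\le C\|u\|$. Now let $\rho'\to\infty$ and then $\rho\to\infty$.

*Step 2. We have $e^{\eta\cdot n}u\in\ell^2$ for every $\eta\in\mathbb R^2$.*

Let $\mathcal D$ be the interior of the set of such $\eta$. It is convex by Hölder's inequality, and it contains $0$. It therefore suffices to show that $\mathcal D$ contains both diagonals. If it does not, then after reflecting $u$ we may assume that $\eta_*=(\sigma,\sigma)\in\partial\mathcal D$ for some $\sigma>0$.

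The equation $E(\xi+\mathrm i\eta_*)=0$ forces $\xi_2=-\xi_1$ and $\cos\xi_1=1/\cosh\sigma$. At these points
$$
\nabla E=\pm2\sinh\sigma\,(1,-1)+2\mathrm i\tanh\sigma\,(1,1),
$$
whose real and imaginary parts are linearly independent. By compactness there is $c_0>0$ such that, for all real unit vectors $\omega$,
$$
|\eta-\eta_*|\le c_0,\quad|E(\xi+\mathrm i\eta)|\le c_0\quad\Longrightarrow\quad|\omega\cdot\nabla E(\xi+\mathrm i\eta)|\ge c_0.\tag{2.8}
$$

Choose $\eta_0\in\mathcal D$ with $|\eta_0-\eta_*|\le c_0/3$, and put $d=\operatorname{dist}(\eta_0,\partial\mathcal D)$. For $d'<d$, the function $d'|n|$ is bounded by a maximum of finitely many linear forms of norm less than $d$. Hence $e^{\eta_0\cdot n+d'|n|}u\in\ell^2$.

For $0<\gamma\le d/2$ and $\rho\ge1$, take now
$$
\Phi=\eta_0\cdot x+\psi(r),\qquad\psi(0)=0,\qquad\psi'=d-\gamma+2\gamma(1+r/\rho)^{-2}.
$$
Then $|\nabla\Phi-\eta_*|\le c_0$ and $|\psi''|\le4\gamma/r$, and $v=e^\Phi u$ decays exponentially.

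Put $q=E(\xi+\mathrm i\nabla\Phi)-\mu/w$, which is bounded in $S^0$ uniformly in $\rho$. Dividing the equation by $w$ gives $\|\operatorname{Op}(q)v\|\le C\|\langle n\rangle^{-1}v\|$. Let $Z=(\nabla E)(\xi+\mathrm i\nabla\Phi)$. Modulo $S^{-2}$, the symbol of $\operatorname{Op}(q)^*\operatorname{Op}(q)$ is
$$
|q|^2+\frac1{2\mathrm i}\{\bar q,q\}=|q|^2+\frac{\psi'}r|\hat x^\perp\cdot Z|^2+\psi''|\hat x\cdot Z|^2+O(r^{-1-\alpha}).
$$
By (2.8), if $\gamma$ is small, this is at least $c/r$ for large $r$, uniformly in $\rho$. So (2.5) gives $\|\langle n\rangle^{-1/2}v\|\le C\|\langle n\rangle^{-1}v\|$. The left side is therefore controlled by the norm of $v$ on a fixed disc.

Letting $\rho\to\infty$, we find $\langle n\rangle^{-1/2}e^{\eta_0\cdot n+(d+\gamma)|n|}u\in\ell^2$. Thus $B_{d+\gamma}(\eta_0)\subset\mathcal D$, contrary to the definition of $d$.

*Step 3. The function $u$ vanishes.*

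The equation at $n+e_1$ expresses $u(n)$, with bounded coefficients, through the values at $n+e_1$, $n+2e_1$ and $n+e_1\pm e_2$. Hence $\|e^{\sigma n_1}u\|\le Ce^{-\sigma}\|e^{\sigma n_1}u\|$ for all $\sigma>0$. These norms are finite by Step 2, so $u=0$. ∎

## 3 Stationary estimates for the approximation

We use Notation 2.2 throughout this section.

### 3.1 Bounded lattice energies

**Lemma 3.1.** *For every $\mu_0$ there are $C$ and $R_0$ such that $U^2\le C(F^2+Y^2)$ whenever $0\le\mu\le\mu_0$ and $R\ge R_0$.*

*Proof.* *Step 1. A virial inequality.* The operator $X=\mathrm i\operatorname{Op}(G_0)$ is real and antisymmetric, and $X1=1$. By (2.6),
$$
\{p,G_0\}-2\beta p+\tfrac12wE^2=\sum_{j,k}c_{jk}(x)E_jE_k\qquad(r\ge1/2),
$$
with $0\le c_{jk}\in S^\alpha$. Consider
$$
H=[L,X]-2\beta L+\tfrac12Lw^{-1}L-\sum_{j,k}(\nabla_j\nabla_k)^*c_{jk}\nabla_j\nabla_k .
$$
This operator is real, symmetric and of finite range, and it annihilates constants. Therefore
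$$
(Hu,u)=-\tfrac12\sum_{n,n'}H(n,n')|u(n)-u(n')|^2 .
$$
Its principal symbol vanishes, so $H(n,n')=O(\langle n\rangle^{\alpha-1})$.

Next, $([L,X]u,u)=2\operatorname{Re}(f+g,Xu)$ is estimated by Lemma 2.3. Using also $Lu=\mu u+f+g$, we obtain
$$
\mathcal E(u)\le C(F^2+Y^2)+C\mu^2\|w^{-1/2}u\|^2+C\sum\langle n\rangle^{\alpha-1}|\nabla u|^2.\tag{3.1}
$$

*Step 2. Compactness.* By Lemma 2.3 it suffices to prove $\mathcal E(u)\le C(F^2+Y^2)$. If this fails, there are sequences with $R_k\to\infty$, $\mu_k\to\mu$, $\mathcal E(u_k)=1$ and $F_k,Y_k\to0$. The $U_k$ are bounded. By (2.1) we may assume that $u_k\to u$ pointwise. Then $Lu=\mu u$ and $\mathcal E(u)\le1$.

The region $|n|\ge\rho$ contributes at most $C(\mu_0\rho^{-\alpha}+\rho^{-1})$ to the last two terms of (3.1). Hence $u\neq0$.

If $\mu>0$, then $u\in\ell^2$, contradicting Theorem 2.4. If $\mu=0$, the energy pairing of $u_k$ with $u$ equals $(u_k,Lu)=0$. Weak convergence then gives $\mathcal E(u)=0$, so $u$ is constant. But $\langle n\rangle^{-\beta}u\in\ell^2$ by (2.1) and Fatou's lemma, so $u=0$. This is again a contradiction. ∎

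### 3.2 Away from the trapped rays

**Lemma 3.2.** *Fix $K$ with $K^{-\alpha}\le\delta$. Let $\mu\ge1$ and $\rho=K\ell\le d_0R$. Then*
$$
\mu\|u\|^2_{r\ge2\rho}\le C(Y^2+FU+F^2)+C\|u\|^2,\tag{3.2}
$$
$$
\mu\|u\|^2_{2\rho\le r\le8\rho}\le C(\ell/R)^\beta(Y^2+FU+F^2)+C\|u\|^2.\tag{3.3}
$$

*Proof.* Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. We use a virial multiplier and a Morawetz multiplier, given by the pairs
$$
\begin{aligned}
&a=\chi(r/\rho),&&\kappa=\beta;\\
&a=\chi(r/\rho)\,(\rho/r)^\beta\big(2-(\rho/r)^\delta\big),\qquad&&\kappa=\tfrac\delta2(\rho/r)^\delta .
\end{aligned}
$$
In both cases, for $r\ge\rho$,
$$
ra'\ge(\kappa-\beta)a,\qquad\kappa\le\beta,\qquad\mu/w=K^{-\alpha}(\rho/r)^\alpha\le2\kappa .
$$
Put $G=aG_0$. By (2.6) and $(G_0/r)^2\le E$,
$$
\{p,G\}=a\{p,G_0\}+2w\,ra'\,(G_0/r)^2\ge ap\,(2\kappa-E/2).
$$
With $b=-a\big(2\kappa-E/2-\mu/(2w)\big)$, this gives
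$$
\{p,G\}+b(p-\mu)\ge\mu a\big(2\kappa-\mu/(2w)\big)\ge\mu a\kappa .
$$
Since $\mu\le w$ on $\operatorname{supp}a$, both sides are bounded in $S^\alpha$ uniformly in $\mu$. Likewise $G$ is bounded in $S^1$ and $b$ in $S^0$. By (2.4) and (2.5),
$$
\mu\sum a\kappa|u|^2\le\operatorname{Re}\big(f+g,\operatorname{Op}(b+2\mathrm iG)u\big)+C\|\langle n\rangle^{-\beta}u\|^2 .
$$
The operator $\operatorname{Op}(b+2\mathrm iG)$ involves only nearest neighbours. The function $\operatorname{Op}(b+2\mathrm iG)u$ satisfies (2.3) up to a factor $C$ for the first pair, and up to a factor $C(\rho/R)^\beta$ for the second. Lemma 2.3 now gives (3.2) and (3.3). ∎

### 3.3 Near the trapped rays

Put $\hbar=1/\ell$, $y=\hbar x$ and $P=L/\mu$. The operators $\operatorname{Op}_\hbar(a)=\operatorname{Op}(a(\hbar x,\xi))$ form the semiclassical Weyl calculus on $\mathbb T^2$ [19]. Locally in $y\ne0$, the symbol of $P$ is $p+O(\hbar^2)$, where from now on
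$$
p=|y|^\alpha E(\xi)=(|y|/z)^\alpha,\qquad z(\xi)=E(\xi)^{-1/\alpha}.
$$
Thus $\{p=1\}$ is the unit cosphere bundle of the metric
$$
\mathfrak g=z(\xi)^2|d\xi|^2\quad\text{on }\mathbb T^2\setminus\{0\}.
$$
On this set, the Hamiltonian flow of $p$ is a reparametrization of the geodesic flow.

We use two published theorems. A closed surface is called *Anosov* if its geodesic flow is Anosov.

**(A)** [11, Theorem A]. Let $\Sigma$ be a compact Riemannian manifold whose boundary components are strictly convex spheres. If $\Sigma$ has no conjugate points and its trapped set is hyperbolic, then $\Sigma$ embeds isometrically in a closed Anosov manifold of the same dimension.

**(B)** [9, Theorem 6]. Let $M$ be a connected Anosov surface, and let $0\le b\in C^\infty(M)$ with $b\not\equiv0$. There are $C,\gamma>0$ such that every solution of $(\partial_t^2-\Delta+2b\partial_t)v=0$ has energy at most $Ce^{-\gamma t}\|(v,\partial_tv)(0)\|^2_{H^2\times H^1}$.

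**Lemma 3.3.** *If $z_0^{-\alpha}<4\beta$, then $\Sigma=\{z\le z_0\}$, with the metric $\mathfrak g$, embeds isometrically in a connected Anosov surface.*

*Proof.* We check the hypotheses of (A). Since $z_0^{-\alpha}<4$, the set $\Sigma$ is a torus with one disc removed.

On $\{p=1\}$ we have $z=|y|$, and along the flow $\frac{d}{dt}|y|^2=4|y|^\alpha G_0(y,\xi)$. At a tangency with $\partial\Sigma$ we have $G_0=0$, and $\frac d{dt}G_0\ge2\beta-E/2>0$ by (2.6). So $z$ has a nondegenerate minimum there, and $\partial\Sigma$ is strictly convex.

Next, $\Delta E=4-E$ and $|\nabla E|^2=4E-E_1^2-E_2^2$. Therefore $E\Delta E-|\nabla E|^2=-2E_1E_2$, and the Gauss curvature is
$$
\mathsf K=-\frac{\Delta\log z}{z^2}=-\frac{2E_1E_2}{\alpha z^2E^2}\le0.\tag{3.4}
$$
In particular there are no conjugate points.

The curvature vanishes only on the two disjoint punctured circles $\{\xi_1=0\}$ and $\{\xi_2=0\}$. A geodesic contained in either one leaves $\Sigma$. Since the trapped set is compact, there is $t_1$ such that every trapped segment of length $t_1$ meets $\{\mathsf K<0\}$.

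A normal Jacobi field satisfies $(JJ')'=J'^2-\mathsf KJ^2\ge0$. If $J\not\equiv0$, the right side cannot vanish identically on such a segment. So the quadratic form $JJ'$ increases strictly under the time-$t_1$ map over the trapped set. The cone criterion [20, §17.4] shows that this set is hyperbolic. ∎

**Lemma 3.4.** *Let $M$ be a connected Anosov surface and let $b_0\in C^\infty(M;\mathbb R)$, $b_0\not\equiv0$. If $\hbar$ is small and $(-\hbar^2\Delta-1)V=F_1+\hbar b_0F_2$, then, in $L^2(M)$,*
$$
\|V\|\le C\hbar^{-1}|\log\hbar|\,\|F_1\|+C|\log\hbar|^{1/2}\big(\|F_2\|+\|b_0V\|\big).
$$

*Proof.* Put $\mathcal P=-\hbar^2\Delta-1-2\mathrm i\hbar b_0^2$. Let $v$ solve the equation in (B) with $b=b_0^2$ and data $(0,W)$. Then $V_0=\int_0^\infty e^{\mathrm it/\hbar}\partial_tv\,dt$ satisfies $\mathcal PV_0=-\mathrm i\hbar W$. Use monotonicity of the energy for $t\le C|\log\hbar|$, and (B) afterwards. This gives
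$$
\|V_0\|\le C|\log\hbar|\big(\|W\|+\hbar\|W\|_{H^1}\big).
$$
For an arbitrary $W_1\in L^2$, put $V_1=(1-\hbar^2\Delta)^{-1}W_1$ and apply this with $W=W_1-\mathcal PV_1=(2+2\mathrm i\hbar b_0^2)V_1$. It follows that $\mathcal P:H^2\to L^2$ is onto. It has index zero, so it is invertible, and $\|\mathcal P^{-1}\|\le C\hbar^{-1}|\log\hbar|$.

Taking imaginary parts gives $2\hbar\|b_0W\|^2\le\|\mathcal P^*W\|\,\|W\|$ for all $W\in H^2$. By duality, $\|\mathcal P^{-1}b_0\|\le C\hbar^{-1}|\log\hbar|^{1/2}$. The lemma follows from
$$
V=\mathcal P^{-1}\big(F_1+\hbar b_0(F_2-2\mathrm ib_0V)\big).\qquad∎
$$

**Proposition 3.5.** *Fix $K$ with $K^{-\alpha}\le\delta$. For small $\hbar$ and every finitely supported $u$,*
$$
\|u\|_{|y|\le2K}\le C\frac{|\log\hbar|}\hbar\|(P-1)u\|_{|y|\le8K}+C|\log\hbar|^{1/2}\|u\|_{2K\le|y|\le8K}+C\hbar|\log\hbar|\,\|u\|.\tag{3.5}
$$

*Proof.* *Step 1. Cutoffs.* By Lemma 3.3, embed $\Sigma=\{z\le7K\}$ in an Anosov surface $M$. Choose smooth real functions of $\xi$ as follows:

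* $\chi=1$ on $\{z\le4K\}$, with support in $\{z\le5K\}$;
* $\tilde\chi=1$ on $\{z\le6K\}$, with support in $\{z<7K\}$;
* $b_0=1$ near $\{4K\le z\le5K\}$, with support in $\{3K<z<6K\}$.

Let $\theta\in C_0^\infty((3/4,5/4))$ equal $1$ near $1$, and put $\Theta=\chi(\xi)\,\theta(|y|/z)$. Then $\Theta$ is compactly supported in $\{0<|y|<8K\}$, and $b_0\Theta$ is supported in $\{2K<|y|<8K\}$.

*Step 2. Transfer to $M$.* Multiplication by $z$ identifies $L^2(\Sigma,\mathfrak g)$ with $L^2(\Sigma,d\xi)$. It turns $-\hbar^2\Delta_{\mathfrak g}$ into $-\hbar^2z^{-1}\Delta z^{-1}$, whose Weyl symbol is $p^{2/\alpha}+O(\hbar^2)$. The function
$$
c=\Big(\frac{p-1}{p^{2/\alpha}-1}\Big)^{1/2}
$$
is smooth and positive for $p>0$. Identify $u$ with its Fourier series, and regard $V=\tilde\chi\operatorname{Op}_\hbar(c\Theta)u$ as a function on $M$. Removing $\tilde\chi$ changes $V$ by $O(\hbar^\infty)\|u\|$.

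The operators $(-\hbar^2\Delta_{\mathfrak g}-1)\operatorname{Op}_\hbar(c\Theta)$ and $\operatorname{Op}_\hbar(\Theta/c)(P-1)$ have the same principal symbol. Since $c$ and $\theta$ are functions of $p$, their terms of order $\hbar$ are multiples of $\theta\{p,\chi\}$. Hence
$$
(-\hbar^2\Delta_{\mathfrak g}-1)V=\tilde\chi\operatorname{Op}_\hbar(\Theta/c)(P-1)u+\hbar b_0\operatorname{Op}_\hbar(c_1)u+O_{L^2}(\hbar^2\|u\|),
$$
where $c_1$ is supported in $\operatorname{supp}\Theta\cap\operatorname{supp}\nabla\chi$. By the support properties in Step 1,
$$
\|\operatorname{Op}_\hbar(\Theta/c)(P-1)u\|\le C\|(P-1)u\|_{|y|\le8K}+C\hbar^2\|u\|,
$$
$$
\|\operatorname{Op}_\hbar(c_1)u\|+\|b_0V\|\le C\|u\|_{2K\le|y|\le8K}+C\hbar\|u\|.
$$
Lemma 3.4 now bounds $\|V\|$ by the right side of (3.5).

*Step 3. The elliptic region.* Let $\zeta_0(y)$ be a cutoff equal to $1$ near $0$, with support so small that $\|P\zeta_0u\|\le\frac12\|\zeta_0u\|$ for small $\hbar$. Since $\|[P,\zeta_0]\|\le C\hbar$,
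$$
\|\zeta_0u\|\le2\|\zeta_0(P-1)u\|+C\hbar\|u\|.
$$
Choose $\zeta\in C_0^\infty(\{0<|y|<3K\})$ with $\zeta+\zeta_0=1$ on $\{|y|\le2K\}$. On $\operatorname{supp}\zeta$ we have $\Theta=1$ near $\{p=1\}$. So $\zeta=c_2\,c\Theta+c_3(p-1)$, with $c_2,c_3$ smooth and supported in $\operatorname{supp}\zeta$. Therefore
$$
\|\zeta u\|\le C\|V\|+C\|(P-1)u\|_{|y|\le8K}+C\hbar\|u\|.
$$
Adding the two bounds gives (3.5). ∎

### 3.4 The resolvent estimate

**Theorem 3.6.** *There are $h_0,\gamma_0,C>0$ such that the following holds for $h\le h_0$ and every grid function $u$. If $0\le\lambda\le2\gamma_0h^{-2}$, then*
$$
\lambda\|u\|_h^2\le CD_h(\lambda)^2\|(\mathcal A_h-\lambda)u\|_h^2+CD_h(\lambda)\,|\partial_\nu^hu|^2.\tag{3.6}
$$
*If $\lambda\ge2\gamma_0h^{-2}$, then*
$$
\lambda\|u\|_h^2\le C|\log h|^2\Big(\|(\mathcal A_h-\lambda)u\|_h^2+h^{-1}|\partial_\nu^hu|^2\Big).\tag{3.7}
$$

*Proof.* Put $K=\delta^{-1/\alpha}$, and choose $\gamma_0\le1/2$ with $8K(2\gamma_0)^{1/\alpha}\le d_0$.

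*Step 1. Proof of (3.6).* Here $8K\ell\le d_0R$, so $g=0$ on $\{|y|\le8K\}$. Write $D=D_h(\lambda)$, and note that $(\ell/R)^\beta\log\ell\le D$.

Let $\mu$ be large. Multiply (3.5) by $\sqrt\mu$ and use $\ell/\sqrt\mu=\ell^\beta$. This gives
$$
\mu\|u\|^2_{r\le2K\ell}\le CD^2F^2+C\mu\log\ell\,\|u\|^2_{2K\ell\le r\le8K\ell}+C\ell^{-2}(\log\ell)^2U^2 .
$$
Insert (3.3) and add (3.2):
$$
U^2\le CD(Y^2+FU)+CD^2F^2+C\big(\mu^{-1}\log\ell+\ell^{-2}(\log\ell)^2\big)U^2 .
$$
For $\mu\ge\mu_0$, with $\mu_0$ large, we conclude that $U^2\le C(DY^2+D^2F^2)$. For $\mu\le\mu_0$ this follows from Lemma 3.1. By (2.2), it is (3.6).

*Step 2. Proof of (3.7).* We have $\|\mathcal A_h\|\le C_0h^{-2}$. If $\lambda\ge2C_0h^{-2}$, then
$$
\lambda\|u\|_h\le2\|(\mathcal A_h-\lambda)u\|_h,\tag{3.8}
$$
which suffices. Otherwise $\ell\asymp R$. Apply Proposition 3.5 with a larger fixed $K$, chosen so that $\mathcal O\subset\{|y|<2K\}$. The annular term vanishes and the last term is absorbed. Thus
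$$
U\le CR^\beta\log R\,(\|f\|+\|g\|)\le C\log R\,(F+R^{1/2}Y).
$$
By (2.2), this is (3.7). ∎

## 4 Observability

### 4.1 The Schrödinger scheme

The next lemma combines the Fourier argument of [13] with the removal of finitely many frequencies, in the manner of Haraux [21]. It needs no upper bound on the observation operator.

**Lemma 4.1.** *Let $0\le s\le1$. Consider a family of self-adjoint operators $A\ge\lambda_*>0$ on finite-dimensional Hilbert spaces, each with a linear map $\mathcal B$ into a Hilbert space. Assume that the number of eigenvalues below any fixed level is uniformly bounded. Assume also that, with one constant $C_0$,*
$$
\|u\|^2\le C_0\lambda^{-1/2}\|(A-\lambda)u\|^2+C_0\lambda^{-s}\|\mathcal Bu\|^2\qquad\text{for all }u\text{ and }\lambda\ge\lambda_*.\tag{4.1}
$$
*Then for every $T>0$ there is $C_T$, uniform over the family, such that*
$$
\|A^{s/2}u\|^2\le C_T\int_0^T\|\mathcal Be^{\mathrm itA}u\|^2dt .
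$$

*Proof.* *Step 1. High frequencies.* Let $I=(T/3,2T/3)$ and $0\not\equiv\chi\in C_0^\infty(I)$. Apply (4.1) to
$$
\int e^{-\mathrm i\lambda t}\chi(t)e^{\mathrm itA}u\,dt=\hat\chi(\lambda-A)u,
$$
multiply by $\lambda^s$, and integrate over $\lambda\ge\lambda_*$. Plancherel's theorem gives $(a(A)u,u)\le C\int_I\|\mathcal Be^{\mathrm itA}u\|^2dt$, where
$$
a(\nu)=\int_{\lambda_*}^\infty\lambda^s|\hat\chi(\lambda-\nu)|^2\big(1-C_0\lambda^{-1/2}(\lambda-\nu)^2\big)\,d\lambda .
$$
The function $a$ is continuous, and $a(\nu)/\nu^s\to\int|\hat\chi|^2>0$ as $\nu\to\infty$. So there is $\Lambda_0$ such that
$$
\|A^{s/2}u\|^2\le C\int_I\|\mathcal Be^{\mathrm itA}u\|^2dt+C\|\mathbf 1_{A\le\Lambda_0}u\|^2.\tag{4.2}
$$

*Step 2. Low frequencies.* Suppose that $\|A_k^{s/2}u_k\|=1$ while the observations on $(0,T)$ tend to zero. Along a subsequence, the eigenvalues not exceeding $\Lambda_0$ converge to finitely many distinct numbers $\nu_1,\dots,\nu_m$. By (4.2) we may assume that the component of $u_k$ on the eigenvalues tending to $\nu_1$ has norm bounded below.

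For $\psi\in C_0^\infty((-T/3,T/3))$, put $\tilde\psi(\nu)=\int\psi(t)e^{\mathrm it\nu}dt$. The observation of $\tilde\psi(A_k)u_k$ on $I$ tends to zero, since it is obtained by convolution in time. The class of functions $\tilde\psi$ is closed under multiplication by polynomials. Choose one that vanishes at $\nu_2,\dots,\nu_m$ but not at $\nu_1$, and put $v_k=\tilde\psi(A_k)u_k$. Then $\liminf\|v_k\|>0$.

Applying (4.2) to $(A_k-\nu_1)v_k$ shows that this vector tends to zero. Choose $t_k\in I$ with $\mathcal B_ke^{\mathrm it_kA_k}v_k\to0$. Then (4.1), applied to $e^{\mathrm it_kA_k}v_k$ with $\lambda=\nu_1$, gives $v_k\to0$. This is a contradiction. ∎

**Theorem 4.2.** *Let $\Omega\subset\mathbb R^2$ be a bounded domain containing $0$, let $0<\alpha<2$, and let $T>0$. Take $h_0,\gamma_0$ from Theorem 3.6, let $h\le h_0$, and put $\varphi(t)=e^{\mathrm it\mathcal A_h}\varphi^0$.*

*(i) For $0\le s<1/2$ there is $C=C(\alpha,\Omega,T,s)$ such that every grid function $\varphi^0$ satisfies*
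$$
\|\mathcal A_h^{s/2}\varphi^0\|_h^2\le C\int_0^T|\partial_\nu^h\varphi|^2dt .
$$

*(ii) There is $C=C(\alpha,\Omega,T)$ such that, for $\Lambda\le\gamma_0h^{-2}$ and $\varphi^0\in\mathcal C_h(\Lambda)$,*
$$
\|\mathcal A_h^{1/2}\varphi^0\|_h^2\le CD_h(\Lambda)\int_0^T|\partial_\nu^h\varphi|^2dt .
$$
*In particular, the constant stays bounded as $h\to0$ if $\Lambda=O\big(h^{-2}|\log h|^{-2\alpha/(2-\alpha)}\big)$.*

*Proof.* We apply Lemma 4.1, whose spectral hypotheses hold by Lemma 2.1. For $\lambda\le h^{-2}$ we have $D_h(\lambda)\le C\log(2+\lambda)$. Indeed, $D_h(\lambda)$ is bounded if $\lambda\le h^{-1}$, and $|\log h|\le\log\lambda$ otherwise.

For (i), take $\mathcal B=\partial_\nu^h$. Then (4.1) follows from (3.6) when $\lambda\le2\gamma_0h^{-2}$. It follows from (3.7) when $\lambda\asymp h^{-2}$, because $s<1/2$. For larger $\lambda$ it follows from (3.8).

For (ii), restrict to $\mathcal C_h(\Lambda)$, and take $s=1$ and $\mathcal B=D_h(\Lambda)^{1/2}\partial_\nu^h$. For $\lambda\le2\Lambda$, use (3.6). For $\lambda\ge2\Lambda$, inequality (3.8) holds on $\mathcal C_h(\Lambda)$. ∎

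**Remark 4.3.** (1) Part (i) needs the degeneracy. Take $\alpha=0$, $\Omega=(-1,1)^2$ and $1/h\in\mathbb N$. The eigenvector
$$
(-1)^{(x_1+x_2)/h}\cos(\pi x_1/2)\cos(\pi x_2/2)
$$
has eigenvalue asymptotic to $8h^{-2}$, while its norm and its discrete normal derivative are of order one. So (i) fails for every $s>0$.

(2) One may use instead the regularized coefficient $w_\epsilon$ of [1], with $\epsilon$ a fixed multiple of $h$. In lattice units this replaces finitely many edge weights by other fixed positive numbers, and all proofs are unchanged.

### 4.2 The wave scheme and the sharp filtering scale

For solutions of $\partial_t^2u+\mathcal A_hu=0$, the energy $\mathsf E=\|\partial_tu\|_h^2+\|\mathcal A_h^{1/2}u\|_h^2$ is conserved.

**Theorem 4.4.** *Let $\Omega$ and $\alpha$ be as in Theorem 4.2. There are $T_0,C,c>0$ such that the following holds for small $h$.*

*(i) If $\Lambda\le\gamma_0h^{-2}$ and $T\ge T_0D_h(\Lambda)$, then solutions with data in $\mathcal C_h(\Lambda)$ satisfy*
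$$
\mathsf E\le C\int_0^T|\partial_\nu^hu|^2dt.\tag{4.3}
$$
*Without filtering, (4.3) holds for $T\ge T_0|\log h|$, with $C$ replaced by $Ch^{-1}|\log h|$.*

*(ii) Let $h^{-2+\alpha/2}\le\Lambda\le\gamma_0h^{-2}$ and $T=c\,(h^2\Lambda)^{\beta/\alpha}|\log h|$. There is a solution with data in $\mathcal C_h(\Lambda)$ and $\mathsf E=1$ such that $\int_0^T|\partial_\nu^hu|^2dt\le C_kh^k$ for every $k$.*

*Consequently, (4.3) holds on $\mathcal C_h(\Lambda_h)$ for all small $h$, with some $T$ and $C$ independent of $h$, if and only if*
$$
\Lambda_h=O\big(h^{-2}|\log h|^{-2\alpha/(2-\alpha)}\big).
$$

*Proof.* *Step 1. Proof of (i).* Put $D=D'=D_h(\Lambda)$ in the filtered case. In the unfiltered case put $D=|\log h|$ and $D'=h^{-1}|\log h|^2$. By (3.6)–(3.8), for all real $\tau$ and all $v$ in the space considered,
$$
\tau^2\|v\|_h^2\le CD^2\|(\mathcal A_h-\tau^2)v\|_h^2+CD'|\partial_\nu^hv|^2 .
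$$
Let $\chi(t)=\chi_0(t/T)$, with $\chi_0\in C_0^\infty((0,1))$ real and nonzero, and let $T\ge1$. Apply the last inequality to the time Fourier transform of $\chi u$ and integrate in $\tau$:
$$
\int\|\partial_t(\chi u)\|_h^2\,dt\le CD^2\int\|2\chi'\partial_tu+\chi''u\|_h^2\,dt+CD'\int_0^T|\partial_\nu^hu|^2dt .
$$
Since $\|u\|_h^2\le\mathsf E/\lambda_*$, the first term on the right is at most $CD^2\mathsf E/T$. Testing the equation with $\chi^2u$ gives
$$
2\int\chi^2\|\partial_tu\|_h^2\,dt=\mathsf E\int\chi^2dt+O(\mathsf E).
$$
So the left side is at least $(c'T-C)\mathsf E$. For $T\ge T_0D$ with $T_0$ large, we obtain $T\mathsf E\le CD'\int_0^T|\partial_\nu^hu|^2dt$. This proves (i).

*Step 2. A trapped wave packet.* As in [22], we follow a coherent state along a trapped orbit for a logarithmic time. Take $\lambda=\Lambda/2$. Then $\ell\ge c'R^{1/2}$, so $O(\hbar^\infty)=O(h^\infty)$. The curve
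$$
\Gamma=\{y_2=0,\ \xi_2=\pi,\ y_1=(4+E_1)^{-1/\alpha}\}
$$
is a closed orbit of $p$ in $\{p=1,\ 0<|y|<1\}$. Let $\zeta\in C_0^\infty(\{0<|y|<2\})$ be real and equal to $1$ near the projection of $\Gamma$. Let $v_0$ be a normalized Gaussian coherent state centred on $\Gamma$.

We use Egorov's theorem for logarithmic times ([23], [19, §11.4]). It gives $c_1>0$ such that, for $|\sigma|\le c_1\log\ell$, the state $e^{\mathrm i\sigma\zeta P\zeta/\hbar}v_0$ is $O(\hbar^\infty)$ outside any fixed neighbourhood of the projection of $\Gamma$. The operators $\zeta P\zeta$ and $P_h=\mathcal A_h/\lambda$ agree near that projection. By Duhamel's formula, $e^{\mathrm i\sigma P_h/\hbar}\zeta v_0$ is $O(\hbar^\infty)$ on the nodes adjacent to the boundary, for the same $\sigma$.

*Step 3. Proof of (ii).* Let $\psi\in C_0^\infty((1/2,2))$ equal $1$ near $1$, and put
$$
u(t)=e^{\mathrm it\sqrt{\mathcal A_h}}\,\psi(P_h)\zeta v_0=e^{\mathrm i\sigma\sqrt{P_h}/\hbar}\,\psi(P_h)\zeta v_0,\qquad\sigma=(R/\ell)^\beta t .
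$$
This solution lies in $\mathcal C_h(\Lambda)$. Its $\ell^2$ norm tends to $1$, because $\|(P_h-1)\zeta v_0\|=O(\hbar^{1/2})$. By Fourier inversion,
$$
u(t)=\int k(\sigma,\sigma')\,e^{\mathrm i\sigma'P_h/\hbar}\zeta v_0\,d\sigma',\qquad k=\frac1{2\pi\hbar}\int\psi(q)\,e^{\mathrm i(\sigma\sqrt q-\sigma'q)/\hbar}dq .
$$
We have $k=O(\hbar^{-1})$ everywhere. Integration by parts gives $k=O\big((\hbar/|\sigma'|)^\infty\big)$ for $|\sigma'|\ge|\sigma|+1$. By Step 2, $|\partial_\nu^hu(t)|=O(h^\infty)$ for
$$
|t|\le\tfrac12c_1(\ell/R)^\beta\log\ell .
$$
This range contains $[0,T]$ if $c$ is small. Normalizing the energy costs only a power of $h$, so (ii) follows.

*Step 4. The threshold.* The stated condition on $\Lambda_h$ says that $D_h(\Lambda_h)$ is bounded. In that case (i) applies for small $h$. If instead $D_h(\Lambda_h)\to\infty$ along a sequence $h\to0$, apply (ii) with $\Lambda=\min(\Lambda_h,\gamma_0h^{-2})$. The times in (ii) then tend to infinity, so (4.3) fails for every fixed $T$ and $C$. ∎

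## 5 Conclusion

In the plane, an interior degeneracy point has two opposite effects on the five-point scheme. It makes the unfiltered Schrödinger scheme uniformly observable from the whole boundary in every order $s<1/2$, which fails for $s>0$ with constant coefficients on a square. It also traps numerical rays far below the grid frequency. By the curvature identity (3.4) the trapping is hyperbolic, and it lowers the filtering scale for waves by exactly the factor $|\log h|^{-2\alpha/(2-\alpha)}$.

We do not know the best exponent in Theorem 4.2(i), nor whether the logarithm in Theorem 4.2(ii) is necessary. Observation from part of the boundary is not treated here. Dimension three and other stencils would need new arguments, since (3.4) is specific to this stencil and (B) to surfaces.

## References

1. D.-H. Yang, G. Shokor, M. Gu, J. Zhong, Observability inequality for a multi-dimensional degenerate Schrödinger equation with an interior degeneracy point, arXiv:2610.29897.
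2. J. A. Infante, E. Zuazua, Boundary observability for the space semi-discretizations of the 1-D wave equation, *M2AN* 33 (1999).
3. E. Zuazua, Boundary observability for the finite-difference space semi-discretizations of the 2-D wave equation in the square, *J. Math. Pures Appl.* 78 (1999).
4. E. Zuazua, Propagation, observation, and control of waves approximated by finite difference methods, *SIAM Rev.* 47 (2005).
5. Y. Li, X. Wang, Uniform observability of high-order fully discrete multidimensional wave equations: exponential loss and recovery, arXiv:2605.17464.
6. L. Miller, Resolvent conditions for the control of unitary groups and their approximations, *J. Spectr. Theory* 2 (2012).
7. S. Ervedoza, A. Marica, E. Zuazua, Numerical meshes ensuring uniform observability of one-dimensional waves: construction and analysis, *IMA J. Numer. Anal.* 36 (2016).
8. U. Biccari, A. Marica, E. Zuazua, Propagation of one- and two-dimensional discrete waves under finite difference approximation, *Found. Comput. Math.* 20 (2020).
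9. S. Dyatlov, L. Jin, S. Nonnenmacher, Control of eigenfunctions on surfaces of variable curvature, *J. Amer. Math. Soc.* 35 (2022).
10. J. Bourgain, S. Dyatlov, Spectral gaps without the pressure condition, *Ann. of Math.* 187 (2018).
11. D. Chen, A. Erchenko, A. Gogolev, Riemannian Anosov extension and applications, *J. Éc. polytech. Math.* 10 (2023).
12. J. Moser, Regularization of Kepler's problem and the averaging method on a manifold, *Comm. Pure Appl. Math.* 23 (1970).
13. N. Burq, M. Zworski, Geometric control in the presence of a black box, *J. Amer. Math. Soc.* 17 (2004).
14. R. Froese, I. Herbst, Exponential bounds and absence of positive eigenvalues for N-body Schrödinger operators, *Comm. Math. Phys.* 87 (1982).
15. I. Herbst, E. Skibsted, Decay of eigenfunctions of elliptic PDE's, I, *Adv. Math.* 270 (2015).
16. H. Isozaki, H. Morioka, A Rellich type theorem for discrete Schrödinger operators, *Inverse Probl. Imaging* 8 (2014).
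17. S. Ganguly, W. Liu, Sharp decay thresholds for eigenvalues of discrete Schrödinger operators on $\mathbb Z^2$, arXiv:2609.15908.
18. L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer, 1985.
19. M. Zworski, *Semiclassical Analysis*, American Mathematical Society, 2012.
20. A. Katok, B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, 1995.
21. A. Haraux, Séries lacunaires et contrôle semi-interne des vibrations d'une plaque rectangulaire, *J. Math. Pures Appl.* 68 (1989).
22. J.-F. Bony, N. Burq, T. Ramond, Minoration de la résolvante dans le cas captif, *C. R. Math. Acad. Sci. Paris* 348 (2010).
23. A. Bouzouina, D. Robert, Uniform semiclassical estimates for the propagation of quantum observables, *Duke Math. J.* 111 (2002).
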